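# Log-Posterior Mixtures by Data Processing: A Short Proof of the Theorem Behind ConCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Component Analysis (ConCA) rests on a theorem of Liu et al. (2026): under three conditions, the representation learned by next-token prediction is approximately an affine function of the log-posteriors of individual latent concepts. The original argument uses an expansion of the log-likelihood and three approximation lemmas. In this work, we prove the theorem from the same conditions with one log-odds identity and one triangle inequality. The proof gives an error rate that no choice of mixing matrix can improve in general. It is short because the conditions already force the representation to be nearly constant, so that even the zero mixing matrix is admissible. We also recover the particular matrix and bias of the original proof whenever a tail estimate used there holds, and show that they can fail otherwise.

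## 1 Introduction

A common way to interpret a large language model (LLM) is to decompose its representations linearly and read the components as concepts. To justify this, one needs a theorem relating representations to concepts. To know what such a theorem justifies, one needs to see why it is true.

### 1.1 Revisiting the Linear Mixture Theorem

**The statement.** Liu et al. (2026) model concepts as discrete latent variables $z_1,\dots,z_\ell$ that generate a context $\mathbf x$ and a next token $y$. Their Theorem 2.1 says that the representation $\mathbf f(\mathbf x)$ is approximately affine in the quantities $\log p(z_i\mid\mathbf x)$.

**The existing argument.** Their proof, the only one we know of, expands $\log p(y\mid\mathbf x)$ in terms of the joint log-posterior $\log p(\mathbf z\mid\mathbf x)$. A first lemma approximately factorizes the joint posterior. A second transfers the factorization to logarithms through a selector matrix. A third is used to remove a remainder.

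### 1.2 Motivation and Contributions

In the limit considered by the theorem, most posterior probabilities tend to zero. The existing argument must therefore control diverging logarithms.

> **Problem.** Can the theorem be proved without estimating any log-posterior?

**Contributions.** We show that it can (Sec. 2). The proof, in Appendix D, has two steps and no lemmas. We then check that nothing valid has been lost (Sec. 3). The original coefficients are recovered under the estimate on which their derivation relies, and examples show that the rate and the mode of convergence cannot be strengthened in the natural ways. These checks are not needed for the proof.

## 2 Why Does the Linear Mixture Hold?

### 2.1 Preliminary: The Model and the Meaning of Approximation

We use the setting of Liu et al. (2026). The variables $\mathbf x\in\mathcal V^n$, $y\in\mathcal V$ and $\mathbf z=(z_1,\dots,z_\ell)$ take finitely many values, with $k_i$ values for $z_i$. The prior on $\mathbf z$ is arbitrary, and

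$$p(\mathbf x,y,\mathbf z)=p(\mathbf x\mid\mathbf z)\,p(y\mid\mathbf z)\,p(\mathbf z).\tag{1}$$

The predictor, with $\mathbf f(\mathbf x),\mathbf g(y)\in\mathbb R^m$, matches the true conditional distribution:

$$p(y\mid\mathbf x)=\frac{\exp(\mathbf f(\mathbf x)^\top\mathbf g(y))}{\sum_{y'}\exp(\mathbf f(\mathbf x)^\top\mathbf g(y'))}.\tag{2}$$

Only contexts of positive probability are considered. We write

$$\boldsymbol\phi(\mathbf x)=\big[[\log p(z_1\mid\mathbf x)]_{z_1};\dots;[\log p(z_\ell\mid\mathbf x)]_{z_\ell}\big]$$

and take this vector to be finite, as the original statement presupposes. Let $\pi$ be the smallest nonzero value of $p(\mathbf z)$.

The theorem concerns a limit, so we consider a sequence of models with fixed alphabets and dimensions, and suppress its index. Matrices and biases may depend on the model but not on $\mathbf x$. The original statement leaves "$\approx$" undefined, and we make it precise as follows.

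**Definition.** Let $\|\mathbf v\|_{\mathbf L}=\|\mathbf L^\top\mathbf v\|_\infty$, with $\mathbf L$ as in Condition (i) below. We write $\mathbf u(\mathbf x)\approx\mathbf v(\mathbf x)$ if $\|\mathbf u(\mathbf x)-\mathbf v(\mathbf x)\|_{\mathbf L}\to0$ in probability for $\mathbf x\sim p(\mathbf x)$.

This norm measures error in logits, so it is unaffected by the rescaling $(\mathbf f,\mathbf g)\mapsto(\mathbf f/c,\,c\,\mathbf g)$, which preserves Eq. 2. If $\mathbf g$ is fixed, or more generally if $\mathbf L^{-1}$ stays bounded, convergence in this norm implies Euclidean convergence.

### 2.2 Representations Concentrate at the Unigram Log-Odds

**Theorem 2.1.** *Let Eqs. 1 and 2 hold, together with the following conditions.*

- *(i)* **(Diversity Condition)** *For some tokens $y_0,\dots,y_m$, the matrix $\mathbf L$ with columns $\mathbf g(y_j)-\mathbf g(y_0)$, $j=1,\dots,m$, is invertible.*
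- *(ii)* **(Informational Sufficiency Condition)** *$H(\mathbf z\mid\mathbf x)\to0$.*
- *(iii)* **(Regularity Condition)** *$\delta=o(1/\lambda)$, where*

$$\delta=\max_{y,y'}\mathrm{TV}\big(p(\mathbf z\mid y),p(\mathbf z\mid y')\big),\qquad\lambda=\big|\log\big(1-e^{-H(\mathbf z\mid\mathbf x)}\big)\big|.$$

*Then there are an $m\times\sum_ik_i$ matrix $\mathbf A$ and a vector $\mathbf b$ such that*

$$\mathbf f(\mathbf x)\approx\mathbf A\boldsymbol\phi(\mathbf x)+\mathbf b.\tag{3}$$

*More precisely, let*

$$\mathbf b=(\mathbf L^\top)^{-1}\Big[\log\frac{p(y_j)}{p(y_0)}\Big]_{j=1}^m.\tag{4}$$

*Then $\|\mathbf f(\mathbf x)-\mathbf b\|_{\mathbf L}=O(\delta)$ in probability, and Eq. 3 holds exactly for those $\mathbf A$ with $\mathbf A\boldsymbol\phi(\mathbf x)\approx\mathbf 0$, including $\mathbf A=\mathbf 0$. If $\delta<\pi$, then at every context*

$$\|\mathbf f(\mathbf x)-\mathbf b\|_{\mathbf L}\le\log\frac{\pi+\delta}{\pi-\delta}.\tag{5}$$

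The statement through Eq. 3 is the theorem of Liu et al. (2026). The rest comes out of the same proof. In particular, Eq. 5 gives convergence uniformly over all contexts when the prior is fixed.

**Role of the Conditions.** Condition (i) recovers $\mathbf f(\mathbf x)$ from $m$ log-odds. Conditions (ii) and (iii) are used only to conclude that $\delta\to0$. It therefore does not matter whether $H(\mathbf z\mid\mathbf x)$ means the entropy at each context or its average.

> **Key idea.** By (ii) and (iii), the next token is nearly independent of the concepts. The context is linked to the next token only through the concepts, so it too is nearly independent of the next token. The predicted log-odds are therefore close to the unigram log-odds.

## 3 Sharpness: What the Short Proof Retains

### 3.1 Recovering the Original Coefficients

The original statement does not specify $\mathbf A$ and $\mathbf b$, but its proof constructs a pair $(\mathbf A_*,\mathbf b_*)$. Multiplying out the selector matrix there gives

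$$(\mathbf L^\top\mathbf A_*)_{j,(i,v)}=p(z_i=v\mid y_j)-p(z_i=v\mid y_0),\qquad(\mathbf L^\top\mathbf b_*)_j=\beta(y_j)-\beta(y_0),$$

where $\beta(y)=\sum_{\mathbf z}p(\mathbf z\mid y)\log p(y\mid\mathbf z)$. The third lemma of that proof relies on the tail estimate

$$\max_{\mathbf z}|\log p(\mathbf z\mid\mathbf x)|=O(\lambda)\quad\text{for every }\mathbf x.\tag{6}$$

**Corollary 3.1.** *If Eq. 6 holds in the setting of Theorem 2.1, then $\mathbf f(\mathbf x)\approx\mathbf A_*\boldsymbol\phi(\mathbf x)+\mathbf b_*$. The convergence is uniform in $\mathbf x$ if $\pi$ stays bounded away from zero.*

The proof is in Appendix E.

### 3.2 Obstacles to a Stronger Statement

One might try to drop Eq. 6 from the corollary, improve the rate, use the Euclidean norm at every scale, or obtain uniform convergence for all sequences of priors. Each attempt leads to a false statement.

**Proposition 3.2.** *Each of the following occurs for some sequence of models satisfying (i)–(iii).*

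- *(a)* **(Coefficients)** *The prior and $\mathbf g$ are fixed, yet $\|\mathbf f(\mathbf x)-\mathbf A_*\boldsymbol\phi(\mathbf x)-\mathbf b_*\|_{\mathbf L}\to\infty$ at every context.*
- *(b)* **(Rate and scale)** *Every pair $(\mathbf A,\mathbf b)$ has logit error at least $(2-o(1))\delta$ and Euclidean error at least $1-o(1)$, with probability at least $1/4$.*
- *(c)* **(Rare contexts)** *Every pair $(\mathbf A,\mathbf b)$ has logit error at least $1/2-o(1)$ at some context.*

The examples are in Appendix F. Table 1 compares the two arguments.

| Aspect | Liu et al. (2026) | This work |
|---|---|---|
| Quantity estimated | Joint log-posterior, which diverges | Ratio $p(\mathbf x\mid y)/p(\mathbf x)$, which tends to 1 |
| Auxiliary lemmas | Three | None |
| Tools | Entropy, KL divergence, selector matrix, tail estimate | Triangle and Markov inequalities |
| Role of Eq. 6 | Used in the proof | Not needed for the theorem |
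| Error rate | Not stated | $O(\delta)$, optimal in order |

*Table 1: The two arguments for Theorem 2.1.*

## 4 Conclusion

The linear mixture theorem follows from the fact that passing from concepts to contexts cannot increase total variation distance. This gives a two-step proof with the optimal rate. It also shows that the mixture term is asymptotically constant under the stated conditions, so a guarantee for unmixing concepts needs more than Eq. 3.

## References

Hyvärinen, A., Sasaki, H., and Turner, R. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

Levy, O. and Goldberg, Y. Neural word embedding as implicit matrix factorization. *NeurIPS*, 2014.

Liu, Y., Gong, D., Cai, Y., Gao, E., Zhang, Z., Huang, B., Gong, M., van den Hengel, A., and Shi, J. Q. I predict therefore I am: Is next token prediction enough to learn human-interpretable concepts from data? arXiv:2503.08980, 2025; *ICLR*, 2026.

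Liu, Y., Gao, E., Gong, D., van den Hengel, A., and Shi, J. Q. Concept component analysis: A principled approach for concept extraction in LLMs. arXiv:2601.20420, 2026.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Nielsen, B. M. G., Marconato, E., Dittadi, A., and Gresele, L. When does closeness in distribution imply representational similarity? An identifiability perspective. arXiv:2506.03784, 2025.

Nielsen, B. M. G., Marconato, E., Gresele, L., Dittadi, A., and Buchholz, S. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

Roeder, G., Metz, L., and Kingma, D. P. On linear identifiability of learned representations. *ICML*, 2021.

# Appendix

## A Related Work

**Log-Posterior Representations.** The theorem and its conditions are due to Liu et al. (2026). The generative model comes from Liu et al. (2025), who give a related result for the joint log-posterior under a total variation condition and an additional coverage condition. Our contribution is the observation that the total variation condition yields the conclusion directly, together with the sharpness results.

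**Identifiability of Softmax Models.** Subtracting a reference logit and inverting $\mathbf L$ is a standard device (Hyvärinen et al., 2019; Khemakhem et al., 2020; Roeder et al., 2021), also used in both papers above. Nielsen et al. (2025) show that events of small probability allow close distributions to have dissimilar representations. Nielsen et al. (2026) control representations by a logit distance, and our norm follows the same idea.

**Classical Ingredients.** Reading embedding inner products as pointwise mutual information, as in Step 1 below, is familiar from Levy and Goldberg (2014). Step 2 is the textbook data-processing inequality for total variation, which we prove inline. The alternating sum in Appendix F is a form of the classical parity obstruction to additive models (Minsky and Papert, 1969).

## B Limitations and Discussion

**Scope.** The theorem is an approximation statement. Since it holds with $\mathbf A=\mathbf 0$, it does not by itself imply that log-posteriors can be recovered from representations. This has no bearing on the experiments reported for ConCA.

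**A variant of the Regularity Condition.** Liu et al. (2026) impose (iii) on any two tokens, as we do. Liu et al. (2025) impose their analogous condition only on $y_0,\dots,y_m$. Our proof covers that variant too: take $r_j(\mathbf x)=p(\mathbf x\mid y_j)/p(\mathbf x\mid y_0)$, and replace $p(\mathbf z)$ and $p(\mathbf x)$ by $p(\mathbf z\mid y_0)$ and $p(\mathbf x\mid y_0)$. Convergence then holds in probability under $p(\mathbf x\mid y_0)$. It is uniform if $p(\mathbf z\mid y_0)$ is bounded away from zero on the support of the prior. Without such a bound, this variant can fail under $p(\mathbf x)$ for every $(\mathbf A,\mathbf b)$, as shown at the end of Appendix F.

## C Comparison with the Proof in Liu et al. (2026)

Two of the steps we avoid, both in Appendix D of that paper, do not hold in general.

Its second lemma passes from a small KL divergence to entrywise closeness of logarithms. Consider a posterior on two bits with mass $1-3\epsilon$ at $(0,0)$ and $\epsilon$ at each other point. Its entropy tends to zero with $\epsilon$. At $(1,1)$, however, the joint log-posterior is $\log\epsilon$ and the marginal log-posteriors sum to $2\log(2\epsilon)$. The difference diverges.

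Its third lemma derives Eq. 6 from small entropy. Small entropy bounds the probabilities away from the mode from above, whereas Eq. 6 requires bounding each of them from below. By Proposition 3.2(a), no argument can establish Eq. 3 for $(\mathbf A_*,\mathbf b_*)$ from (i)–(iii) alone. A proof of the theorem as stated must therefore use other coefficients.

## D Proof of Theorem 2.1

**Intuition.** The representation differs from $\mathbf b$ by log-likelihood ratios, and those ratios are close to one.

*Proof.* Condition (ii) gives $\lambda\to\infty$, so (iii) gives $\delta\to0$. For $j=0,\dots,m$, put

$$r_j(\mathbf x)=\frac{p(y_j\mid\mathbf x)}{p(y_j)}=\frac{p(\mathbf x\mid y_j)}{p(\mathbf x)},$$

which is well defined and positive by Eq. 2.

**Step 1 (Log-odds).** By Eq. 2, the $j$-th entry of $\mathbf L^\top\mathbf f(\mathbf x)$ is $\log\big(p(y_j\mid\mathbf x)/p(y_0\mid\mathbf x)\big)$. With $\mathbf b$ from Eq. 4,

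$$\mathbf L^\top\big(\mathbf f(\mathbf x)-\mathbf b\big)=\big[\log r_j(\mathbf x)-\log r_0(\mathbf x)\big]_{j=1}^m.\tag{7}$$

**Step 2 (Data processing).** By Eq. 1, $p(\mathbf x\mid y_j)=\sum_{\mathbf z}p(\mathbf x\mid\mathbf z)\,p(\mathbf z\mid y_j)$. Hence

$$p(\mathbf x)\,|r_j(\mathbf x)-1|=|p(\mathbf x\mid y_j)-p(\mathbf x)|\le\sum_{\mathbf z}p(\mathbf x\mid\mathbf z)\,\big|p(\mathbf z\mid y_j)-p(\mathbf z)\big|.\tag{8}$$

The prior is an average of the distributions $p(\mathbf z\mid y)$, so it is within total variation $\delta$ of each of them. Summing Eq. 8 over $\mathbf x$ therefore gives $\mathbb E|r_j(\mathbf x)-1|\le2\delta$.

By Markov's inequality, each $r_j(\mathbf x)$ is $1+O(\delta)$ in probability. By Eq. 7, $\|\mathbf f(\mathbf x)-\mathbf b\|_{\mathbf L}=O(\delta)$ in probability, so $\mathbf f(\mathbf x)\approx\mathbf b$. Thus Eq. 3 holds if and only if $\mathbf A\boldsymbol\phi(\mathbf x)\approx\mathbf 0$, and in particular for $\mathbf A=\mathbf 0$.

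For the bound at every context, insert $|p(\mathbf z\mid y_j)-p(\mathbf z)|\le\delta\,p(\mathbf z)/\pi$ into Eq. 8. This gives $|r_j(\mathbf x)-1|\le\delta/\pi$, and Eq. 7 gives Eq. 5. ∎

## E Proof of Corollary 3.1

**Intuition.** Under Eq. 6, the original affine expression is itself close to $\mathbf b$.

*Proof.* The $j$-th entry of $\mathbf L^\top\mathbf A_*\boldsymbol\phi(\mathbf x)$ is the difference between the expectations of $\sum_i\log p(z_i\mid\mathbf x)$ under $p(\mathbf z\mid y_j)$ and under $p(\mathbf z\mid y_0)$. This function of $\mathbf z$ takes values in $[-\ell\|\boldsymbol\phi(\mathbf x)\|_\infty,0]$. The entry therefore has absolute value at most $\delta\ell\|\boldsymbol\phi(\mathbf x)\|_\infty$.

Next, write $P=p(\mathbf z\mid y)$ and $Q=p(\mathbf z)$. Bayes' rule gives $\beta(y)-\log p(y)=D_{\mathrm{KL}}(P\|Q)\ge0$. Dropping the nonpositive terms and using $\log u\le u-1$,

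$$D_{\mathrm{KL}}(P\|Q)\le\sum_{\mathbf z:\,P>Q}\Big((P-Q)\log\frac PQ+Q\log\frac PQ\Big)\le\delta\log\frac1\pi+\delta.$$

Together these bounds give

$$\|\mathbf A_*\boldsymbol\phi(\mathbf x)+\mathbf b_*-\mathbf b\|_{\mathbf L}\le\delta\Big(\ell\|\boldsymbol\phi(\mathbf x)\|_\infty+\log\frac1\pi+1\Big).$$

Every marginal posterior probability and every prior probability is at least $\min_{\mathbf x,\mathbf z}p(\mathbf z\mid\mathbf x)$. By Eq. 6 and (iii), the right side tends to zero uniformly in $\mathbf x$. Both claims now follow from Theorem 2.1. ∎

## F Proof of Proposition 3.2

**Intuition.** If two independent concepts are observed separately, any affine function of their log-posteriors is additive in the two observations. It cannot express an interaction between them.

*Proof.* **Step 1 (A family of models).** Let $z_1,z_2\in\{\pm1\}$ be independent, with $p(z_1=1)=a$ and $z_2$ uniform. Obtain $x_i$ by flipping $z_i$ with probability $\epsilon_i<1/2$, independently for $i=1,2$. For $y\in\{\pm1\}$, $0<s<1$ and $c>0$, set

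$$p(y\mid\mathbf z)=\tfrac12\big(1+s\,y\,z_2\,\mathbf 1[z_1=1]\big),\qquad g(y)=cy/2.$$

Take $y_0=-1$ and $y_1=1$, so that $m=1$ and $\mathbf L=c$. Write $w(x_1)=p(z_1=1\mid x_1)$ and $\eta=1-2\epsilon_2$. Then $p(y\mid\mathbf x)=\frac12\big(1+s\eta\,w(x_1)\,x_2\,y\big)$, so Eq. 2 holds with

$$c\,f(\mathbf x)=2x_2\operatorname{artanh}\big(s\eta\,w(x_1)\big).$$

Also $p(y)=1/2$ and $p(\mathbf z\mid y)=p(\mathbf z)\big(1+s\,y\,z_2\,\mathbf 1[z_1=1]\big)$, which gives $\delta=sa$.

**Step 2 (A lower bound for all coefficients).** Since $p(z_i\mid\mathbf x)$ depends only on $x_i$, every pair $(\mathbf A,b)$ satisfies $\sum_{\mathbf x}x_1x_2\,(\mathbf A\boldsymbol\phi(\mathbf x)+b)=0$. Using $\operatorname{artanh}'\ge1$,

$$\begin{aligned}\max_{\mathbf x}\|f(\mathbf x)-\mathbf A\boldsymbol\phi(\mathbf x)-b\|_{\mathbf L}&\ge\tfrac14\sum_{\mathbf x}x_1x_2\,c\,f(\mathbf x)\\&=\operatorname{artanh}\big(s\eta\,w(1)\big)-\operatorname{artanh}\big(s\eta\,w(-1)\big)\\&\ge s\eta\,\big(w(1)-w(-1)\big).\end{aligned}\tag{9}$$

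**Step 3 (Parameters).** Let $t\to0$ with the following choices.

| Case | $a$ | $s$ | $\epsilon_1$ | $\epsilon_2$ | $c$ |
|---|---|---|---|---|---|
| (a) | $1/2$ | $t$ | $t$ | $e^{-1/t^2}$ | $1$ |
| (b) | $1/2$ | $t$ | $t$ | $t$ | $t$ |
| (c) | $t$ | $1/2$ | $t^2$ | $t^2$ | $1$ |

In every case $\delta=t/2$, $\eta\to1$, $w(1)\to1$ and $w(-1)\to0$. With $h$ the binary entropy, the posterior entropy at $\mathbf x$ is $h(w(x_1))+h(\epsilon_2)$. It tends to zero and is at least $t^2$ for small $t$, and the same is true of its average. Hence $\lambda=O(\log(1/t))$, and (i)–(iii) hold.

In case (a), $f(\mathbf x)\to0$, and the symmetry $(y,z_2)\mapsto(-y,-z_2)$ gives $b_*=0$. Since $p(z_1\mid y)=p(z_1)$ and $p(z_2\mid y)=\frac12(1+\delta yz_2)$,

$$\mathbf A_*\boldsymbol\phi(\mathbf x)=\delta\,x_2\log\frac{1-\epsilon_2}{\epsilon_2}\sim\frac{x_2}{2t},$$

which diverges at every context.

In case (b), each context has probability $1/4$, and the bound in Eq. 9 is $t(1-2t)^2=(2-o(1))\delta$. Dividing by $c=t$ gives the Euclidean bound.

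In case (c), the bound in Eq. 9 tends to $1/2$. ∎

**The variant in Appendix B.** Generate $\mathbf z$ and $\mathbf x$ as above, with $a=1/2$ and $\epsilon_1=\epsilon_2=t^3$. Let $y\in\{-1,0,1\}$, $g(y)=y$, $y_0=-1$ and $y_1=0$. Put $f(1,1)=\log(1/t)$, and $f=0$ at the other three contexts.

The resulting softmax matrix $\mathbf R$, with rows indexed by contexts, has entries at least $t^2/3$. The stochastic matrix $\mathbf K=[p(\mathbf z\mid\mathbf x)]_{\mathbf x,\mathbf z}$ is $\mathbf I+O(t^3)$. For small $t$, the matrix $\mathbf K^{-1}\mathbf R=\mathbf R+O(t^3)$ therefore has positive entries and rows summing to one. Taking it as $p(y\mid\mathbf z)$ makes Eqs. 1 and 2 hold.

Both $p(\mathbf z\mid y_0)$ and $p(\mathbf z\mid y_1)$ are within $O(t)$ of the uniform distribution on the three configurations other than $(1,1)$. Since $H(\mathbf z\mid\mathbf x)=2h(t^3)$, Conditions (i) and (ii) hold, as does (iii) for these two tokens. Yet the alternating sum of Step 2 shows that every $(\mathbf A,b)$ has error at least $\frac14\log(1/t)$ at a context of probability $1/4$.
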